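# A Note on Robust Matroid Problems with Several Levels of Conservatism: Disjointness Saves Exactly One Factor

Claude

*Autonomous unpublished manuscript*

**Abstract** When $K$ disjoint sets of cost coefficients have their own levels of conservatism, the robust counterpart can be computed from a number of nominal problems that is a product of $K$ factors (Álvarez-Miranda, Ljubić and Toth, *4OR* 11:349–360, 2013). The same bound holds without disjointness, and we ask what this assumption is worth. For matroid bases and fixed $K\ge2$, it removes exactly one factor, the second largest, up to a constant. For intersecting sets, the order of the whole product is necessary in the worst case. In particular, two disjoint sets need only a sum of nominal problems, and the corresponding robust spanning tree problem can be solved in near-linear time.

## 1. Introduction and Motivation

We study binary optimization problems whose costs lie in known intervals. In the model of [Bertsimas and Sim(2003)], a solution is protected against the deviation of any $\Gamma$ of the $n$ costs, where $\Gamma$ is the *level of conservatism*. The robust problem then reduces to $n+1$ nominal problems. This number was lowered to $n-\Gamma+2$ in [Álvarez-Miranda et al.(2013)] and to $\lceil (n-\Gamma)/2\rceil+1$ in [Lee and Kwon(2014)]. Further pruning rules are given in [Büsing et al.(2023)].

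In [Álvarez-Miranda et al.(2013)], the variables may also be divided into disjoint sets $I^1,\dots,I^K$ with separate levels $\Gamma_1,\dots,\Gamma_K$. Their algorithm solves $N_1N_2\cdots N_K$ nominal problems, where $N_k=|I^k|-\Gamma_k+2$. For fixed $K$, bounds of the same order $n^K$ hold when the sets intersect [Dokka et al.(2018)], and for uncertainty sets defined by $K$ knapsack constraints [Poss(2018)]. Thus the known bounds gain nothing in the exponent from disjointness. We ask whether it can be exploited, and in particular whether a product of two factors can be replaced by their sum.

We know of no earlier improvement of the exponent $K$, even for spanning trees. The bound $2^K$ of [Goerigk and Lendl(2020)] concerns a different model, which limits the total amount of deviation in each set. Corollary 4 of the preprint [Dokka et al.(2018)] asserts that the matroid case is polynomial for unbounded $K$. This cannot hold unless P = NP, since the two models coincide on the hard instances in Theorem 2 of [Goerigk and Lendl(2020)].

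**Our Contribution** We show that $O(N_1+N_2)$ nominal problems suffice for two disjoint sets, provided that the edges of the feasible polytope satisfy a sign condition (Lemma 1). The condition always holds for matroid bases. For spanning trees and for representative selection (choosing a prescribed number of items from each of several groups), the two-set problem can be solved in $O(n\,\alpha(n)\log^2n)$ time, where $\alpha$ is the inverse Ackermann function (Lemma 2). Direct evaluation of the product takes cubic time. If one of the two sets belongs to a knapsack constraint instead, the product is unavoidable for algorithms that only solve nominal problems, even on matroids of rank four (Lemmas 3 and 4).

For matroids and any fixed $K\ge 2$, we determine the necessary number of nominal problems up to a constant (Theorem 1). It is
$$\Theta(N_1N_3\cdots N_K)\quad\text{for disjoint sets with } N_1\ge N_2\ge\dots\ge N_K,$$
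and it is $\Theta(n^K)$ in the worst case for intersecting sets. The lower bounds allow randomized, adaptive algorithms that submit arbitrary cost vectors.

Finally, with $K$ disjoint sets, spanning trees and representative selection take $O(n^{K-1}\alpha(n)\log^2n)$ time. Under standard complexity hypotheses, this exponent is optimal for representative selection when $K\ge3$ and for spanning trees when $K=3$, and the near-linear algorithm cannot be extended to two intersecting sets (Theorem 2).

The two-set results apply, for example, to a spanning network built from two kinds of links whose costs are estimated with different confidence. Lemma 1 also covers rooted Prize-Collecting problems on trees, with one level for edge costs and another for node prizes. We make no such claim for Prize-Collecting problems on general graphs.

## 2. Main Results

Let $E$ be a set of $n$ elements and $\Psi$ a nonempty family of subsets of $E$, identified with their incidence vectors. For $w\in\mathbb R^E$, the *nominal problem* is
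$$V(w)=\min\{w(S)\mid S\in\Psi\}.\tag{P}$$
We are given costs $c\in\mathbb R^E$, sets $I^1,\dots,I^K\subseteq E$, deviations $d^k_e\ge0$ for $e\in I^k$, and levels $\Gamma_k\in\{1,\dots,|I^k|\}$. The *protection function* $\beta_k(S)$ is the sum of the $\Gamma_k$ largest values $d^k_e$ with $e\in S\cap I^k$, or of all of them if there are fewer. The *robust counterpart* is
$$ROPT=\min_{S\in\Psi}f(S),\qquad f(S)=c(S)+\sum_{k=1}^K\beta_k(S).\tag{RP}$$

We first recall the known decomposition. Let $D_k$ consist of $0$ and the $|I^k|-\Gamma_k+1$ smallest deviations in $I^k$, so that $|D_k|\le N_k$. For every $\theta\ge0$,
$$\beta_k(S)\le\Gamma_k\theta+\sum_{e\in S\cap I^k}(d^k_e-\theta)^+ .$$
Equality holds when $\theta$ is the $\Gamma_k$-th largest deviation in $S\cap I^k$, or $0$ if there is none. This value lies in $D_k$. Hence
$$ROPT=\min_{\boldsymbol\theta\in D_1\times\dots\times D_K}G(\boldsymbol\theta),\qquad G(\boldsymbol\theta)=\sum_k\Gamma_k\theta_k+V(w^{\boldsymbol\theta}),\tag{1}$$
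where $w^{\boldsymbol\theta}_e=c_e+\sum_{k:\,e\in I^k}(d^k_e-\theta_k)^+$. A nominal optimum at a minimizer of $G$ solves (RP). Disjointness has not been used.

Now let $K=2$, let $I^1$ and $I^2$ be disjoint, and write $(\theta,\lambda)$ for $(\theta_1,\theta_2)$. We call the sets *substitutes* if $u_iu_j\le0$ for all $i\in I^1$, $j\in I^2$ and every edge direction $u$ of $\operatorname{conv}\Psi$. We call them *complements* if all these products are nonnegative. There are three basic examples.

- Adjacent bases of a matroid differ by one exchange [Gelfand et al.(1987)]. For matroid bases, any two disjoint sets are therefore substitutes.
- If $\Psi$ is closed under union and intersection, adjacent vertices are nested, because $S,S'$ and $S\cup S',S\cap S'$ have the same midpoint. Any two disjoint sets are then complements. This covers the subtrees of a tree that contain its root, described by their nodes and edges.
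- Describe bipartite matchings by their edges and covered nodes. Adjacent matchings differ by one alternating path or cycle. If the ends of the path lie on opposite sides, the same matching covers both. The two sides are therefore complements (compare [Shapley(1962)]).

The link between edge directions and substitution is known in demand theory [Baldwin and Klemperer(2019)]. Applied to (1), it shows that most of the nominal problems need not be solved.

**Lemma 1** *If the disjoint sets $I^1,I^2$ are substitutes, then for $\theta\le\theta'$ and $\lambda\le\lambda'$,*
$$G(\theta,\lambda)+G(\theta',\lambda')\ge G(\theta,\lambda')+G(\theta',\lambda).\tag{2}$$
*If they are complements, the reverse inequality holds. In both cases,* (RP) *can be solved with $O(N_1+N_2)$ nominal problems.*

*Proof.* Put $w=w^{(\theta',\lambda')}$, $p=w^{(\theta,\lambda')}-w$ and $q=w^{(\theta',\lambda)}-w$. The vectors $p,q$ are nonnegative and supported on $I^1,I^2$, respectively, and $w^{(\theta,\lambda)}=w+p+q$. Thus (2) is equivalent to
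$$V(w+q+p)-V(w+q)\ge V(w+p)-V(w).\tag{3}$$

Write $z(v)$ for the nominal optimum at $v$ when it is unique. For almost every $v$, each of $v$ and $v+q$ gives distinct values to distinct members of $\Psi$. Also, for almost every $v$, the optimal face at each point of the segment $[v,v+q]$ is a vertex or an edge, since the normal cones of larger faces have codimension at least two.

Along such a segment, the optimum changes by steps from a vertex $z$ to an adjacent vertex $z'$ with $q\cdot(z'-z)<0$. Some coordinate of $z'-z$ in $I^2$ is then negative. For substitutes, all its coordinates in $I^1$ are consequently nonnegative, so $p\cdot z'\ge p\cdot z$. Hence $p\cdot z(v+q)\ge p\cdot z(v)$ for almost every $v$.

For almost every $w$ we have $V(w+p)-V(w)=\int_0^1p\cdot z(w+tp)\,dt$, and likewise at $w+q$. Fubini's theorem gives (3) for almost every $w$, and continuity gives it for all $w$. For complements, each step has $p\cdot z'\le p\cdot z$, and (3) is reversed.

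The array $G$ on $D_1\times D_2$ is therefore a Monge matrix, after reversing its columns in the case of substitutes. All row minima of an $r\times s$ Monge matrix can be found by evaluating $O(r+s)$ entries [Aggarwal et al.(1987)]. Each entry is one nominal problem. ∎

For spanning trees and representative selection, that is, for graphic and partition matroids, the nominal problems can also share most of their work. The next proof combines (2) with the contraction and deletion technique of [Eppstein(1994)]. Related reductions for bases with prescribed numbers of colored elements appear in [Gabow and Tarjan(1984)] and [Frederickson and Srinivas(1989)]. Arithmetic operations have unit cost.

**Lemma 2** *For spanning trees and for representative selection,* (RP) *with two disjoint sets can be solved in $O(n\,\alpha(n)\log^2n)$ time.*

*Proof.* We first make the weights affine in $(\theta,\lambda)$. Replace each $e\in I^1\cup I^2$ by two copies in series; in a graph, this subdivides the edge. A basis of the new matroid $M'$ arises from an old basis $S$ by taking both copies of each replaced element in $S$, and one copy of each replaced element outside $S$.

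Give the first copy weight $c_e$. If $e\in I^1$, the second copy is *red* and has weight $c_e+d^1_e-\theta$. If $e\in I^2$, it is *blue* and has weight $c_e+d^2_e-\lambda$. All other elements are *black* and have constant weights. We call red and blue elements *colored*.

The heavier copy of $e$ has weight $w_e^{(\theta,\lambda)}$. So the minimum weight $\Phi(\theta,\lambda)$ of a basis of $M'$ equals $V(w^{(\theta,\lambda)})$ plus the weights of all lighter copies. It follows that
$$G(\theta,\lambda)=\Phi(\theta,\lambda)+g_1(\theta)+g_2(\lambda),$$
where $g_1,g_2$ can be tabulated on $D_1,D_2$ in $O(n\log n)$ time by sorting and prefix sums.

Let $T(\theta,\lambda)$ be the greedy basis of $M'$, with ties broken by a fixed numbering. An element belongs to it exactly when it is not spanned by its predecessors. Write $(\theta,\lambda)\preceq(\theta',\lambda')$ if $\theta\le\theta'$ and $\lambda\ge\lambda'$. Along this order, a red element can only lose predecessors and a blue element can only gain them. Therefore red elements only enter $T$ and blue elements only leave it.

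For a rectangle $Q=[\theta^-,\theta^+]\times[\lambda^-,\lambda^+]$, let $U(Q)$ be the set of colored elements whose membership in $T$ varies on $Q$. By monotonicity, these are the colored elements that belong to exactly one of $T(\theta^-,\lambda^+)$ and $T(\theta^+,\lambda^-)$. Moreover,
$$U(Q)\cap U(Q')=\emptyset\quad\text{if every point of }Q\text{ is }\preceq\text{ every point of }Q'.\tag{4}$$

A *reduction for $Q$* is a minor of $M'$ obtained by contracting elements that lie in $T$ throughout $Q$ and deleting elements that lie outside $T$ throughout $Q$. We store with it the total weight of the contracted elements, an affine function of $(\theta,\lambda)$. On $Q$, its greedy basis is $T$ without the contracted elements.

We claim that a reduction with $s$ elements for a rectangle containing $Q$ yields, in $O(1+s\,\alpha(n))$ time, a reduction for $Q$ with at most $2|U(Q)|$ elements. Compute the two corner bases above. Contract the colored elements in both and delete those in neither, which leaves the colored set $U=U(Q)$. Then run the greedy algorithm twice more, keeping the black elements in their order. Placing $U$ first gives a basis $T_1$, and placing $U$ last gives a basis $T_2$.

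A black element of $T_1$ is not spanned by $U$ and the earlier black elements, so it is chosen throughout $Q$; contract it. A black element outside $T_2$ is spanned by earlier black elements, so it is never chosen; delete it. Every black element of $T_1$ lies in $T_2$, and $|T_1|=|T_2|$. Hence at most $|U|$ black elements remain.

For the time bound in the claim, keep the red, blue and black elements in three sorted lists, so that each greedy order is obtained by merging. In a graph, use union–find and discard isolated nodes. In the selection case, every minor is again a partition matroid with some elements replaced by series pairs. Indeed, contracting one copy leaves a single element, while deleting one copy moves the other to a group of its own with quota one. The greedy algorithm takes the earlier copy of every pair and treats the later copy as the original element. All these operations take linear time, which proves the claim.

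Next we evaluate $\Phi$ at $\ell$ sorted points of a row segment $R=\{\theta\}\times[\lambda^-,\lambda^+]$, given a reduction for $R$ with at most $2|U(R)|$ elements. Split the points into two halves, reduce for each half, and recurse. At a single point the reduction is empty, and the stored affine function gives $\Phi$. By (4), the reductions at each depth have at most $2|U(R)|$ elements in total. The row therefore takes $O((|U(R)|\alpha(n)+\ell)\log n)$ time.

Finally, we minimize $G$ recursively. A subproblem is a block of consecutive rows and columns of $D_1\times D_2$, with a reduction for its bounding rectangle. Evaluate its middle row $\theta^*$ and record a minimizer $\lambda^*$ of $G$ in that row. By (2), within the block we have $G(\theta,\lambda)\ge G(\theta,\lambda^*)$ if $\theta<\theta^*$ and $\lambda<\lambda^*$, and also if $\theta>\theta^*$ and $\lambda>\lambda^*$. It suffices to recurse on the two subblocks
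$$\{\theta<\theta^*,\ \lambda\ge\lambda^*\}\quad\text{and}\quad\{\theta>\theta^*,\ \lambda\le\lambda^*\}.$$

The rectangles at any one depth form a chain under $\preceq$. By (4), their sets $U(Q)$ have total size at most $n$. Consecutive blocks share at most one column, so the blocks have $O(n)$ columns in total. Each of the $O(\log n)$ depths thus takes $O(n\,\alpha(n)\log n)$ time. One last nominal problem recovers the solution. ∎

We now turn to lower bounds. In the *solver model*, an algorithm knows all the data except $\Psi$. It learns about $\Psi$ only through *calls*, each of which submits any $w\in\mathbb R^E$ and receives some optimal solution of (P). We say that $q$ calls are *needed* if every adaptive randomized algorithm that finds a robust optimum with probability at least $2/3$ makes at least $q$ calls in the worst case.

Let $\mathcal B$ be the bases of a matroid, all of which agree outside a set $F\subseteq E$. A subfamily $\mathcal A\subseteq\mathcal B$ with $|\mathcal A|\ge2$ is *isolated* if
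$$A-e+e'\in\mathcal B\setminus\mathcal A\qquad\text{for all }A\in\mathcal A,\ e\in A\cap F,\ e'\in F\setminus A.$$
The following lemma adapts two familiar ideas: concealing one basis of a matroid [Jensen and Korte(1982)], and hiding sets [Kaibel and Weltge(2015)].

**Lemma 3** *If $\mathcal A$ is isolated, then for each $A\in\mathcal A$ the family $\Psi_A=(\mathcal B\setminus\mathcal A)\cup\{A\}$ consists of the bases of a matroid. If, in addition, $\mathcal A$ is the set of minimizers of $f$ over $\mathcal B$, then $\frac23|\mathcal A|-1$ calls are needed on these matroids.*

*Proof.* We check the exchange axiom. Let $S,S'\in\Psi_A$ and $e\in S\setminus S'$. There is $e'\in S'\setminus S$ with $S''=S-e+e'\in\mathcal B$. If $S''\notin\Psi_A$, then $S''\in\mathcal A$ and $S''\ne S'$. In that case $S'\setminus S$ contains another element $e''$, and $S-e+e''=S''-e'+e''$ lies in $\mathcal B\setminus\mathcal A$.

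Say that a call $w$ *exposes* $A\in\mathcal A$ if $A$ is strictly cheaper than every member of $\mathcal B\setminus\mathcal A$. For distinct $A,A'\in\mathcal A$, choose $e\in A\setminus A'$ and $e'\in A'\setminus A$. The sets $A-e+e'$ and $A'-e'+e$ lie in $\mathcal B\setminus\mathcal A$ and have total cost $w(A)+w(A')$. So a call exposes at most one set.

Let the solver for $\Psi_A$ return $A$ when it is exposed, and otherwise the lexicographically first optimum in $\mathcal B\setminus\mathcal A$. Consider an algorithm with at most $q$ calls. Fix its random choices and answer all its calls from $\mathcal B\setminus\mathcal A$. This run exposes at most $q$ sets and outputs at most one. For every other $A\in\mathcal A$, the run on $\Psi_A$ is identical and misses the unique optimum $A$. Averaging over $A$ and the random choices gives $(q+1)/|\mathcal A|\ge2/3$. ∎

In [Álvarez-Miranda et al.(2013)], the same product bound is obtained when the costs on a set $I$ and the coefficients of a knapsack constraint on a disjoint set $J$ are uncertain. The robust problem is
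$$\min\{c(S\cap I)+\beta_I(S)\mid b(S\cap J)+\beta_J(S)\le B,\ S\in\Psi\}.\tag{5}$$
A call now solves $\min\{w(S\cap I)\mid a(S\cap J)\le B',\ S\in\Psi\}$ for arbitrary real $w,a,B'$, or reports infeasibility. Lemma 1 has no analogue in this setting.

**Lemma 4** *For $|I|=|J|=2p\ge4$ and both levels equal to $1$, there are data for which problem* (5) *needs $\frac23p^2-1$ calls on matroids of rank four.*

*Proof.* Divide $I$ into pairs $P_1,\dots,P_p$ and $J$ into pairs $Q_1,\dots,Q_p$. With $\eta=1/(4p)$, give each element of $P_r$ and of $Q_r$ the nominal coefficient $1-\eta r$ and the deviation $2\eta r$. Set $B=2$, and let $\mathcal B$ consist of all four-element subsets of $I\cup J$.

On either side, two elements with pair indices $r,r'$ have protected total $2+\eta|r-r'|$, and three or more elements have total at least $9/4$. The optima of (5) over $\mathcal B$ are therefore the $p^2$ sets $P_r\cup Q_s$. They form an isolated family $\mathcal A$, so each $\Psi_A$ is a matroid.

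A call now exposes $A$ if $A$ is feasible for the call and strictly cheaper than every feasible member of $\mathcal B\setminus\mathcal A$. Suppose that it exposes two sets $P_r\cup Q_s$ and $P_{r'}\cup Q_{s'}$.

If $r\ne r'$, exchange one element between $P_r$ and $P_{r'}$. One of the resulting sets, $X$, has $w(X)\le\max\{w(P_r),w(P_{r'})\}$. The feasible set $X\cup Q_s\notin\mathcal A$ gives a contradiction.

If $r=r'$, exchange one element between $Q_s$ and $Q_{s'}$. One of the resulting sets, $Y$, satisfies the submitted constraint. Then $P_r\cup Y\notin\mathcal A$ is feasible and has the same cost, again a contradiction. The last paragraph of the proof of Lemma 3 now applies. ∎

## 3. General Result

We now consider any fixed number $K\ge2$ of sets in (RP). Implicit constants depend only on $K$. We need one more construction, which shows that a protection function can represent any concave function of a count. Recall that a *coloop* belongs to every basis and a *loop* to none.

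**Lemma 5** *Let $A_1,\dots,A_K$ be nonempty subsets of a matroid, and let $\varphi_k$ be concave on $\{0,\dots,|A_k|\}$. After adding $\sum_k|A_k|$ coloops, the function*
$$c(S)+\sum_k\varphi_k(|S\cap A_k|)$$
*equals on bases, up to an additive constant, a robust objective with nonnegative costs and with $I^k\cap I^l=A_k\cap A_l$ for $k\ne l$.*

*Proof.* Adding $\mu j$ to $\varphi_k(j)$ and subtracting $\mu$ from the costs on $A_k$ does not change the function. So we may assume that $\varphi_k$ is nondecreasing. Put $m=|A_k|$ and $\Delta_i=\varphi_k(i)-\varphi_k(i-1)$, so that $\Delta_1\ge\dots\ge\Delta_m\ge0$.

Let $I^k$ consist of $A_k$ and $m$ new coloops of cost zero, and set $\Gamma_k=m$. Give the elements of $A_k$ deviation $\Delta_1$, and the $i$-th coloop deviation $\Delta_1-\Delta_i$. If $|S\cap A_k|=j$, the $m$ largest deviations are attained by these $j$ elements and the coloops $j+1,\dots,m$. Hence $\beta_k(S)=m\Delta_1-\varphi_k(m)+\varphi_k(j)$. Since all bases have the same size, a common constant can be added to the costs to make them nonnegative. ∎

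The following theorem measures the value of disjointness.

**Theorem 1** *Fix $K\ge2$ and consider* (RP) *over matroid bases in the solver model.*

*(a) If the sets are pairwise disjoint and $N_1\ge\dots\ge N_K$, then $O(N_1N_3\cdots N_K)$ calls suffice, where the product is $N_1$ for $K=2$. For every choice of the sizes $|I^k|$ and levels $\Gamma_k$, there are nonnegative costs and deviations for which $\Omega(N_1N_3\cdots N_K)$ calls are needed.*

*(b) If the sets may intersect, then $O(n^K)$ calls suffice, and $\Omega(n^K)$ calls are needed in the worst case.*

*Proof.* (a) For each $(\theta_3,\dots,\theta_K)\in D_3\times\dots\times D_K$, absorb the corresponding terms of $w^{\boldsymbol\theta}$ into $c$ and apply Lemma 1. Since $N_1+N_2\le2N_1$, this gives the upper bound.

One call is always needed, as the only basis might be $\emptyset$ or $E$. For the lower bound we may therefore assume $N_1\ge5$. In each $I^k$, make $\Gamma_k-1$ elements coloops, with cost zero and with deviations larger than all others. From the other $N_k-1$ elements form $p_k=\lfloor(N_k-1)/2\rfloor$ pairs, numbered from $1$. All remaining elements are loops. Let $F$ be the set of paired elements. Up to a constant, $\beta_k(S)$ is then the largest deviation in $S_k=S\cap F\cap I^k$, taken as zero if $S_k$ is empty.

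Put $\eta=1/(p_1+3)$ and assign the data as follows.

- In $I^1$, both elements of pair $r$ have cost $1-\eta(r+1)$ and deviation $2\eta r$.
- In $I^k$ with $k\ge2$, both elements of pair $t$ have cost $0$ and deviation $2t$.

For an integer $\tau$ with $0\le\tau\le\sum_{k\ge2}p_k$, let each member of $\mathcal B$ consist of the coloops and $2\tau+2$ elements of $F$, at most three of them in $I^1$. These are the bases of a truncated partition matroid, extended by loops and coloops.

Let $\varepsilon_k$ be $c(S_k)$ plus the largest deviation in $S_k$, minus $|S_k|$. On $\mathcal B$, the objective $f$ equals $\sum_k\varepsilon_k$ plus a constant. For $k\ge2$, the value $\varepsilon_k$ is a nonnegative integer. It is zero exactly when $S_k$ is the union of the first $t_k$ pairs for some $t_k\ge0$. If the elements of $S_1$ have pair indices $r_1\le r_2\le\dots$, then
$$\varepsilon_1=\begin{cases}0&\text{if }|S_1|=0,\\ \eta(r_1-1)\ge0&\text{if }|S_1|=1,\\ \eta(r_2-r_1-2)\ge-2\eta&\text{if }|S_1|=2,\\ \eta(r_3-r_2-r_1-3)\ge-1&\text{if }|S_1|=3.\end{cases}$$
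In the last case some $S_k$ with $k\ge2$ has odd size, so $\varepsilon_k\ge1$ and the sum is nonnegative.

The minimum of $\sum_k\varepsilon_k$ is therefore $-2\eta$. It is attained exactly when $S_1$ is a pair and each other $S_k$ consists of its first $t_k$ pairs, with $\sum_{k\ge2}t_k=\tau$. Call this family $\mathcal A$. One exchange within $F$ leaves at most three paired elements in $I^1$ and breaks a pair. Hence $\mathcal A$ is isolated.

The sum $\sum_{k\ge2}t_k$ takes at most $(K-1)(p_2+1)$ values. Choosing its most frequent value as $\tau$ gives
$$|\mathcal A|\ge\frac{p_1}{K-1}\prod_{k\ge3}(p_k+1)\ge\frac{N_1N_3\cdots N_K}{2^K(K-1)},$$
because $p_1\ge N_1/4$ and $p_k+1\ge N_k/2$. Lemma 3 completes the proof of (a).

(b) The upper bound is (1). For the lower bound, let $h$ be a positive multiple of $2K$. For every $\sigma\in\{-1,1\}^K$, take a class $E_\sigma$ of $h$ pairs, in which both elements of pair $i$ cost $4i-2$. The $j$ cheapest elements of a class cost $j^2$ for even $j$ and $j^2+1$ for odd $j$. So any $j$ elements of a class cost at least $j^2$, with equality exactly for the union of the first $j/2$ pairs.

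Let $F$ be the union of the classes, and let $\mathcal B$ consist of all its subsets of size $2^Kh$. Apply Lemma 5 with
$$A_k=\bigcup_{\sigma:\,\sigma_k=1}E_\sigma,\qquad\varphi_k(j)=-2^{2-K}\,(j-2^{K-1}h)^2 .$$
Put $z_\sigma=|S\cap E_\sigma|-h$. Then $\sum_\sigma z_\sigma=0$ and $|S\cap A_k|-2^{K-1}h=\frac12\sum_\sigma\sigma_kz_\sigma$. Consequently,
$$c(S)+\sum_k\varphi_k(|S\cap A_k|)\ \ge\ 2^Kh^2+\sum_\sigma z_\sigma^2-2^{-K}\sum_k\Big(\sum_\sigma\sigma_kz_\sigma\Big)^2\ \ge\ 2^Kh^2 .$$
The second step is Bessel's inequality for the orthogonal vectors $(\sigma_k)_\sigma$, each of squared norm $2^K$.

Take even integers $t_1,\dots,t_K$ with $|t_k|\le h/K$, put $z_\sigma=\sum_kt_k\sigma_k$, and choose the first $(h+z_\sigma)/2$ pairs of each class. Both inequalities are then tight, so there are at least $(h/K)^K$ minimizers. Every minimizer makes the first inequality tight and is thus a union of pairs. The minimizers therefore form an isolated family. The instance has $O(h)$ elements and can be padded with loops, so Lemma 3 gives $\Omega(n^K)$. ∎

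The same saving appears in running times for explicitly given matroids. The lower bounds here rest on two standard hypotheses.

- The *Strong Exponential Time Hypothesis* (SETH) implies that there is no $\delta>0$ for which satisfiability of CNF formulas with $\nu$ variables and $m$ clauses can be decided in $2^{(1-\delta)\nu}\operatorname{poly}(\nu,m)$ time.
- The *$(\min,+)$-convolution hypothesis* excludes $O(q^{2-\delta}\operatorname{polylog}W)$ time, for every $\delta>0$, for the $(\min,+)$-convolution of integer sequences of length $q$ with entries in $[-W,W]$. By [Cygan et al.(2019)], it also excludes this time for testing whether three such sequences satisfy $a_i+a'_j\le a''_{i+j}$ for all admissible $i,j$.

**Theorem 2** *Fix $K\ge2$ and $0<\delta<1$.*

*(a) With $K$ disjoint sets,* (RP) *for spanning trees and for representative selection can be solved in $O(n^{K-1}\alpha(n)\log^2n)$ time.*

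*(b) Under SETH, if $K\ge3$, then* (RP) *for representative selection with $K$ disjoint sets cannot be solved in $O(n^{K-1-\delta})$ time, even when $c=0$ and all levels are $1$.*

*(c) Under the $(\min,+)$-convolution hypothesis,* (RP) *for spanning trees cannot be solved in $O(n^{2-\delta})$ time, either with three disjoint sets or with two intersecting sets.*

*Proof.* (a) Enumerate $(\theta_3,\dots,\theta_K)$ as in Theorem 1 and apply Lemma 2.

(b) We list partial assignments in the manner of [Pătraşcu and Williams(2010)]. Split the variables of a formula into $K-1$ equal parts, padding if necessary. Number the assignments of each part $0,\dots,q-1$, where $q=2^{\lceil\nu/(K-1)\rceil}$. Put $\tau=(K-1)(q-1)$, $R_k=\{0,\dots,q-1\}$ for $k<K$, and $R_K=\{0,\dots,\tau\}$. For $g\in\{0,\dots,m\}$, let $a_{gk}(t)=1$ if $g\ge1$, $k<K$ and assignment $t$ of part $k$ satisfies clause $g$. Otherwise let $a_{gk}(t)=0$.

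Create groups $0,\dots,m$, with quota $\tau$ for group $0$ and quota $\tau+1$ for the others. The elements of $I^k$ have deviations in $R_k$. For each $t\in R_k$, group $g$ contains exactly $t+a_{gk}(t)$ elements of $I^k$ with deviation at most $t$. This is possible because $t+a_{gk}(t)$ is nondecreasing in $t$. Every group has at least $2\tau\ge\tau+1$ elements, and $n=O(mq)$.

With $c=0$ and all levels equal to $1$, $ROPT$ is the minimum of $\sum_kt_k$ over $t_k\in R_k$ subject to
$$\sum_kt_k\ge\tau,\qquad\sum_k\big(t_k+a_{gk}(t_k)\big)\ge\tau+1\quad(g=1,\dots,m).$$
Any $t_1,\dots,t_{K-1}$ can be completed by a unique $t_K\in R_K$ to have sum $\tau$. The remaining constraints then say that every clause is satisfied. So $ROPT=\tau$ if and only if the formula is satisfiable. An $O(n^{K-1-\delta})$ algorithm would decide this in $2^{(1-\delta/(K-1))\nu}\operatorname{poly}(\nu,m)$ time.

(c) Negating the first two sequences and reversing the third, the convolution test reduces to computing
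$$\min\{a_1(x)+a_2(y)+a_3(z)\mid x+y+z=q\}$$
for three integer tables on $\{0,\dots,q\}$ with entries in $[-W,W]$. With $H=6W+1$, this is the minimum over $\{0,\dots,q\}^3$ of
$$H(x+y+z-q)^2+a_1(x)+a_2(y)+a_3(z).\tag{6}$$
We use the identities
$$(x+y+z)^2=3x^2+3y^2+3z^2-(x-y)^2-(y-z)^2-(z-x)^2,\tag{7}$$
$$(x+y+z)^2=4x^2+4y^2+2z^2-2(x-y)^2-(x+y-z)^2.\tag{8}$$
Either one expresses (6) as $C_1(x)+C_2(y)+C_3(z)$ plus $H$ times the negative square terms displayed. Each $C_i$ is convex, because its second differences are at least $4H-4W>0$.

Take a path of $3q$ links, divided into three segments of $q$ links. Each link consists of two parallel edges, called upper and lower. In segment $i$, the $j$-th upper edge costs $C_i(j)-C_i(j-1)$, and the lower edges cost zero. A spanning tree chooses one edge per link. Let $x,y,z$ count its upper edges in the three segments. By convexity, the cheapest tree with these counts costs $C_1(x)+C_2(y)+C_3(z)$, up to a known constant.

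For (7), let $A_i$ consist of the upper edges of segment $i$ and the lower edges of segment $i+1$, with indices taken cyclically. These three sets are disjoint, and a tree meets them in $q+x-y$, $q+y-z$ and $q+z-x$ edges.

For (8), keep $A_1$, and take as second set the upper edges of segments 1 and 2 together with the lower edges of segment 3. A tree meets this set in $q+x+y-z$ edges.

In both cases the negative squares are concave functions of these counts. Lemma 5, with coloops realized as pendant edges, gives a robust spanning tree instance whose optimum determines the minimum of (6). It has $O(q)$ edges and integer data bounded by a polynomial in $q$ and $W$. An $O(n^{2-\delta})$ algorithm would thus contradict the hypothesis. ∎

The exponent $K-1$ is thus optimal for the number of nominal problems on matroids and, under SETH, for the running time of representative selection. For spanning trees with $K\ge4$ disjoint sets, we have not proved that the running time in Theorem 2(a) is optimal.

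## References

[Aggarwal et al.(1987)] A. Aggarwal, M. Klawe, S. Moran, P. Shor and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208, 1987.

[Álvarez-Miranda et al.(2013)] E. Álvarez-Miranda, I. Ljubić and P. Toth. A note on the Bertsimas & Sim algorithm for robust combinatorial optimization problems. *4OR*, 11:349–360, 2013.

[Baldwin and Klemperer(2019)] E. Baldwin and P. Klemperer. Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, 87:867–932, 2019.

[Bertsimas and Sim(2003)] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

[Büsing et al.(2023)] C. Büsing, T. Gersing and A. Koster. A branch and bound algorithm for robust binary optimization with budget uncertainty. *Mathematical Programming Computation*, 15:269–326, 2023.

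[Cygan et al.(2019)] M. Cygan, M. Mucha, K. Węgrzycki and M. Włodarczyk. On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms*, 15(1):14, 2019.

[Dokka et al.(2018)] T. Dokka, M. Goerigk and R. Roy. Mixed uncertainty sets for robust combinatorial optimization. arXiv:1812.04895, 2018.

[Eppstein(1994)] D. Eppstein. Offline algorithms for dynamic minimum spanning tree problems. *Journal of Algorithms*, 17:237–250, 1994.

[Frederickson and Srinivas(1989)] G. Frederickson and M. Srinivas. Algorithms and data structures for an expanded family of matroid intersection problems. *SIAM Journal on Computing*, 18:112–138, 1989.

[Gabow and Tarjan(1984)] H. Gabow and R. Tarjan. Efficient algorithms for a family of matroid intersection problems. *Journal of Algorithms*, 5:80–131, 1984.

[Gelfand et al.(1987)] I. Gelfand, M. Goresky, R. MacPherson and V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Advances in Mathematics*, 63:301–316, 1987.

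[Goerigk and Lendl(2020)] M. Goerigk and S. Lendl. Robust combinatorial optimization with locally budgeted uncertainty. arXiv:2008.12076, 2020.

[Jensen and Korte(1982)] P. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing*, 11:184–190, 1982.

[Kaibel and Weltge(2015)] V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425, 2015.

[Lee and Kwon(2014)] T. Lee and C. Kwon. A short note on the robust combinatorial optimization problems with cardinality constrained uncertainty. *4OR*, 12:373–378, 2014.

[Pătraşcu and Williams(2010)] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *Proceedings of SODA*, pages 1065–1075, 2010.

[Poss(2018)] M. Poss. Robust combinatorial optimization with knapsack uncertainty. *Discrete Optimization*, 27:88–102, 2018.
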